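# MAXIMIN LEARNING UNDER UNKNOWN MONITORING: REGRET EXPONENTS 0, 1/4, AND 1/2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $T$ rounds of an unknown $m\times n$ zero-sum game against an adaptive opponent, with $m\ge2$ and $n\ge3$. The learner sees its noisy reward and a finite-valued signal whose law depends only on the opponent's action. Regret is measured against the mixed value of the game. The game and the signal laws stay fixed as $T$ grows, and constants may depend on them. When actions are observed, polylogarithmic regret is known to be attainable on every game. We show that this fails if actions are revealed with unknown positive probabilities that may differ between actions, however slightly. The best rate valid on every game is then $T^{1/4}$, up to logarithms. More generally, suppose the learner knows only which signals each action can emit. The optimal exponent is $0$ if no signal is shared, $1/2$ if some action emits only shared signals, and $1/4$ otherwise. One policy, given only $m$, $T$, and the signal alphabet, attains the last two exponents, in time exponential in $m$. It also has $O(\log^3T)$ regret whenever the equilibrium is unique and the opponent's equilibrium actions have linearly independent signal laws. This rank condition cannot be dropped. For revealed actions, a polynomial-time policy attains exponent $1/4$ even if the opponent controls the revelation probabilities above a positive floor.

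## 1 INTRODUCTION

A player who knows a zero-sum game can secure its value in every round. A player who must learn the payoffs from noisy rewards falls short, and the expected total shortfall is its *Nash regret* (O'Donoghue et al., 2021). Adversarial bandit algorithms keep this regret at order $\sqrt T$ without seeing the opponent (Auer et al., 2002). Rewards alone allow no better rate on all games (Ito et al., 2026, Remark 3).

Seeing the opponent's actions helps greatly. Maiti et al. (2025) obtain polylogarithmic Nash regret on fixed $2\times2$ games, and Ito et al. (2026) obtain logarithmic regret against the weaker pure maximin value. Zhang (2026) proves an $O(\log^2T)$ Nash regret bound for every fixed matrix. Our starting point is Anonymous (2026), where each action is revealed with one unknown probability $q>0$. Pure maximin regret then remains logarithmic, at a cost of at most $1/q$. That paper also shows that revealed actions have two uses: they identify matrix entries, and they measure how often each column is played.

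The second use depends on all actions being equally visible. In practice some actions are easier to detect than others, reports can be wrong, and the detection rates are rarely known. What must the learner observe about the opponent, and know about those observations, to beat $\sqrt T$?

We answer this for finite signals whose law depends only on the opponent's action. Call a signal a *signature* of an action if no other action emits it. If some action has no signature, some game forces regret $\sqrt T$. If all actions have signatures and the signal laws are known, polylogarithmic regret follows from Zhang's theorem. Our main result concerns signatures with unknown emission probabilities. With at least three opponent actions and one shared signal, the optimal rate is $T^{1/4}$ up to logarithms. The lower bound needs only two candidate monitoring rules, and these can be arbitrarily close.

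The exponent comes from a competition between signals and rewards. If the columns that determine the maximin strategy have been played $N$ times, that strategy is known to accuracy about $N^{-1/2}$. The opponent profits from the error by overplaying one of these columns. A learner that sees which column is overplayed can recover the loss, but unknown emission rates hide this imbalance from the signal counts. Rewards expose it only once it exceeds $\sqrt T$ plays. The loss is therefore about $\min\{N,\sqrt T\}/\sqrt N$, which peaks at $T^{1/4}$.

These obstructions require games with several equilibria. When the equilibrium is unique, much weaker monitoring suffices: the opponent's equilibrium actions need only have linearly independent signal laws. The learner need not know these laws, or even the number of opponent actions. The condition resembles individual full rank in the theory of repeated games (Fudenberg et al., 1994).

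Our base policy uses signals to test whether a mixed strategy is safe, and uses rewards to correct a strategy that passes. It never estimates how often a column is played. We state the results in Section 2, construct and analyze this policy in Sections 3 and 4, and give a polynomial-time policy for revealed actions in Section 5. Appendix A credits the methods we borrow, and Appendix B proves the lower bounds.

## 2 MODEL AND CLASSIFICATION

Let $\Delta_m$ be the probability simplex on $[m]=\{1,\dots,m\}$, and let $\Delta(K)$ be its face supported on $K\subseteq[m]$. Unmarked norms are Euclidean, and $e_i$ is a coordinate vector.

The unknown matrix $A\in[-1,1]^{m\times n}$, with $m,n\ge2$, has columns $A_j$ and value
$$v=\max_{x\in\Delta_m}\min_j\langle x,A_j\rangle .$$
A *channel* $M$ assigns a signal law $M_j\in\Delta_k$ to each column $j$. The horizon $T\ge3$ is known.

In round $t$ the learner selects $p_t\in\Delta_m$. Let $\mathcal F_{t-1}$ contain $p_t$ and everything that happened earlier. The opponent picks a column $J_t$ knowing $A$, $M$, and $\mathcal F_{t-1}$. A row $I_t\sim p_t$ is then drawn independently. The learner receives a reward $r_t\in[-1,1]$ and a signal $S_t\in[k]$, where
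$$\mathbb E[r_t\mid\mathcal F_{t-1},J_t,I_t]=A_{I_tJ_t},\qquad \Pr(S_t=s\mid\mathcal F_{t-1},J_t,I_t,r_t)=M_{J_ts}.\tag{1}$$
It does not see $J_t$. The worst-case Nash regret of a policy is
$$R_T(A,M)=\sup\ \mathbb E\sum_{t=1}^T(v-r_t),\tag{2}$$
with the supremum over opponents and reward processes satisfying (1).

The *pattern* of $M$ is the list of supports $\Sigma_j=\{s:M_{js}>0\}$. A signal in two or more supports is *shared*. A signal lying only in $\Sigma_j$ is a *signature* of $j$. For example, a *revelation channel* shows the label $j$ with probability $q_j>0$ and a common blank otherwise. Anonymous (2026) studies the case of equal $q_j$.

**Theorem 1 (Simultaneous guarantee).** *There is a policy $\pi^0$, given only $m,k,T$, with the following properties for all $T\ge3$.*

1. *For every $A$ and $M$, $\;R_T\le C\sqrt T\log^2T$.*
2. *If each column has a signature that it emits with probability at least $q>0$, then $R_T\le Cq^{-1/2}\,T^{1/4}\log^2T$.*
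3. *If $A$ has a unique equilibrium $(x^*,y^*)$ and the laws $M_j$ with $y^*_j>0$ are linearly independent, then $R_T\le C'\log^3T$.*

*Here $C$ depends only on $A$ and $k$, and $C'$ depends only on $A$ and $M$.*

Games with a unique equilibrium form an open dense set. For a fixed game, the channel enters the second bound only through $q$ and $k$. The next result shows that the hypotheses and the exponents are sharp.

**Proposition 1 (Matching lower bounds).** *Fix a channel $M$. The following hold for every policy, even one that knows the candidate games and channels.*

*(a) Suppose $n\ge3$ and $M$ has a shared signal. For each $w\in(0,1]$, there are a channel $M'$ with the same pattern and entries within $w$ of $M$, a segment of games, and a constant $c>0$, none depending on the policy, such that almost every $A$ on the segment satisfies*
$$\limsup_{T\to\infty}\frac{\max\{R_T(A,M),R_T(A,M')\}}{T^{1/4}}\ge c .$$
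*If $M$ reveals every column with probability $q\in(0,1/2]$, then $M'$ differs only in revealing one column with probability $q/(1+w)$, and one can take $c=w/(200\sqrt q)$.*

*(b) If some column has no signature, then $\limsup_TR_T(A,M)/\sqrt T>0$ for one of two fixed games with pure saddles.*

*(c) Suppose $A\in(-1,1)^{m\times n}$ has a unique equilibrium $(x^*,y^*)$, and the laws $M_j$ with $y^*_j>0$ are linearly dependent. Then every neighborhood of $A$ contains a game $A'$, with a unique equilibrium on the same supports, such that $\limsup_TR_T(A',M)/\sqrt T>0$.*

We represent the learner's knowledge of the monitoring by a nonempty set $\mathcal M$ of channels. Let $\gamma(\mathcal M)$ be the infimum of all $\gamma\ge0$ for which a single policy, allowed to depend on $\mathcal M$, has $R_T(A,M)=O_{A,M}(T^\gamma)$ for every $A$ and every $M\in\mathcal M$.

**Theorem 2 (Classification of monitoring).** *Let $m\ge2$ and $n\ge3$. If $\mathcal M$ consists of all channels with a given pattern, then*
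$$\gamma(\mathcal M)=\begin{cases}0&\text{if no signal is shared,}\\ 1/4&\text{if some signal is shared and every column has a signature,}\\ 1/2&\text{if some column has no signature.}\end{cases}$$
*For a single known channel, the exponent is $0$ if every column has a signature and $1/2$ otherwise. No set $\mathcal M$ has an exponent strictly between $1/4$ and $1/2$.*

Appendix A.3 derives Theorem 2. Its two zero-exponent cases rest on Zhang (2026).

| Monitoring | Every fixed game | Games with a unique equilibrium |
|---|---|---|
| Actions observed (Zhang, 2026) | polylog | polylog |
| All columns have signatures; known channel | polylog | polylog |
| All columns have signatures; a shared signal; unknown probabilities | $T^{1/4}$ | polylog |
| Some column has no signature | $\sqrt T$ | polylog under the rank condition, otherwise $\sqrt T$ |

Table 1: Optimal fixed-instance rates for $n\ge3$, up to logarithms. Lower bounds are in the sense of Proposition 1.

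Additional truthful observations can thus make learning harder. Suppose each action is revealed with probability $q/(1+w)$, so that the exponent is $0$ (Appendix A.3). Now let the opponent volunteer further true reports that look like the forced ones. It can produce both revelation channels of Proposition 1(a), so regret $T^{1/4}$ becomes unavoidable. Moitra et al. (2016) find a related effect of seemingly helpful changes in community detection.

## 3 THE BASE POLICY

The policy keeps one candidate for each possible support of a maximin strategy, and one extra candidate called the *scout*. In each round, the candidate with the largest index chooses the distribution. Set
$$L=\log T,\qquad \tau=\min\{1/(2m),L^{-1/8}\},\qquad G=\tau^{-2},\qquad b=3G\sqrt L,\qquad \ell=G^4L .$$
For nonempty $K\subseteq[m]$, define
$$X_K=\{x\in\Delta(K):x_i\ge\tau\ \ \forall i\in K\},\qquad P_K=\{p\in\Delta(K):p_i\ge\tau^2\ \ \forall i\in K\}.$$
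Candidate $K$ plays in $P_K$. The scout, written $0$, has support $[m]$ and plays in $P_0=P_{[m]}$.

**Testing a strategy against the signals.** Put $g_t=r_te_{I_t}/p_t(I_t)$, so that $\|g_t\|\le G$ and $\langle p_t,g_t\rangle=r_t$. By (1), the signal is independent of $(I_t,r_t)$ given the past and the column. Hence every row $i$ in the current support satisfies
$$\mathbb E[g_t(i)\mid\mathcal F_{t-1},J_t,S_t]=A_{iJ_t}.\tag{3}$$

Candidate $a$ records its number of rounds $t_a$ and its total reward $Y_a$. For each signal $s$, it also records the number $N_{as}$ of its rounds with that signal, and the sum $W_{as}$ of $g_t$ over those rounds. For a strategy $x$ within its support, let
$$U_a(x)=\min\Big\{1,\ \min_{s:N_{as}>0}\Big(\frac{\langle x,W_{as}\rangle}{N_{as}}+\frac b{\sqrt{N_{as}}}\Big)\Big\}.\tag{4}$$
Each signal selects some mixture of columns, and a maximin strategy earns at least $v$ against every mixture. The test (4) therefore needs no interpretation of the signals.

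**Choosing the candidate.** The indices are
$$V_K=\max_{x\in X_K}\min\{U_K(x),U_0(x)\},\qquad V_0=\frac{Y_0+\ell}{t_0},\tag{5}$$
with $V_0=+\infty$ when $t_0=0$. Each $V_K$ is the value of a linear program. All ties are broken deterministically.

**Correcting the strategy.** Each candidate uses an internal learner whose cost scales with the distance from its starting point to the comparator. Appendix A.2 gives the update rule, which is a known construction.

**Lemma 1 (Internal learner).** *Let $P\subseteq\Delta_m$ be closed and convex, and let $x\in P$. There is an online rule choosing $p_t\in P$ such that, for all vectors with $\|g_t\|\le G$, all $N\le T$, and all $u\in P$,*
$$\sum_{t\le N}\langle u-p_t,g_t\rangle\le5G\big(1+\|u-x\|\sqrt{NL}\big).\tag{6}$$

The rounds of candidate $K$ are split into *phases*. A phase ends when one of the counts $N_{Ks}$ reaches a power of two, including $1$. The scout has a single phase.

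**Algorithm 1** The base policy $\pi^0$

1. Start the scout's learner on $P_0$ at the uniform distribution.
2. In each round $t=1,\dots,T$:
   - Select a candidate $a$ with the largest index (5).
   - If $a=K$ has no open phase, open one. Start a fresh learner on $P_K$ at a maximizer $x$ in (5), called the *center* of the phase.
   - Play the distribution proposed by $a$'s learner. Update that learner with $g_t$, and update $a$'s records. All other learners stay paused.
   - If $a=K$ and $N_{KS_t}$ is now a power of two, close the phase.

## 4 REGRET ANALYSIS

Fix an opponent, a reward process, and a maximin strategy $x^*$ with support $K_*$. Since $R_T\le2T$, we may assume that $T$ exceeds a threshold depending on the instance. We take $\tau=L^{-1/8}$ and $x^*\in X_{K_*}$, so $G=L^{1/4}$ and $\ell=L^2$. Thresholds and implied constants depend on $A$ and $k$, and in the last part also on $M$.

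**Confidence bounds.** Let $N_{ajs}$ count the rounds of candidate $a$ with $(J_t,S_t)=(j,s)$, and let $\bar y_a$ be the empirical distribution of its columns. Let $\mathcal G$ be the event that, at all times, for all $a,j,s$ and all rows $i$ in the support of $a$,
$$\Big|W_{as}(i)-\sum_jN_{ajs}A_{ij}\Big|\le b\sqrt{N_{as}},\qquad |N_{ajs}-t_a\bar y_{aj}M_{js}|\le b\sqrt{t_a}.\tag{7}$$

For the first inequality, expose $(J_t,S_t)$ before $(I_t,r_t)$. Whether a round is counted is then decided before its increment is drawn. By (3), the increment is centered, and its range has length $2G$. For the second inequality, the increments are centered given $(\mathcal F_{t-1},J_t)$ and have range length at most one. The Azuma–Hoeffding inequality, stopped at each possible count, gives failure probability at most $2T^{-9/2}$ per inequality and count. Thus $\Pr(\mathcal G^c)=O(T^{-3})$. Every regret sum below is $O(GT)$ on all paths, so $\mathcal G^c$ contributes $O(1)$ in expectation.

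On $\mathcal G$ we have $U_a(x)\ge\min_j\langle x,A_j\rangle$. Hence $V_{K_*}\ge v$, and **the selected index is always at least $v$**. Write $W_a=\sum_sW_{as}$. For a strategy $x$ within the support of $a$, (7) also gives
$$U_a(x)\ge v\ \Longrightarrow\ \sum_jN_{ajs}\big(\langle x,A_j\rangle-v\big)\ge-2b\sqrt{N_{as}}\quad\text{for all }s,\tag{8}$$
$$|\langle x,W_a\rangle-t_a\langle x,A\bar y_a\rangle|\le b\sqrt{kt_a}.\tag{9}$$

**The square-root bound.** Each candidate has $O(L)$ phases. Summing (6) over them and applying Cauchy–Schwarz gives, at all times,
$$\langle u,W_K\rangle-Y_K\le O(GL\sqrt{t_K})\qquad(u\in P_K).\tag{10}$$
A maximizer $x$ in (5) satisfies $\langle x,W_{Ks}\rangle\ge V_KN_{Ks}-b\sqrt{N_{Ks}}$ for each $s$. Sum over $s$ and apply (10) to get
$$Y_K\ge V_Kt_K-O(GL\sqrt{t_K}).\tag{11}$$

Use (11) just before the last selection of $K$, when $V_K\ge v$ on $\mathcal G$. The last round adds at most two, so the final deficit $vt_K-Y_K$ is at most $O(GL\sqrt T)$. In the same way, $V_0\ge v$ before the scout's last round gives
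$$vt_0-Y_0\le\ell+2.\tag{12}$$
Summing over the candidates yields $R_T\le O(\ell+GL\sqrt T)$. This proves part 1.

**The bound from signatures.** The following lemma repairs an almost safe strategy without enlarging its support. It applies to every game, including games with many equilibria.

**Lemma 2 (Repair).** *There are $\varepsilon_0>0$ and $\kappa\ge1$, depending only on $A$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $H\subseteq[n]$, and $x\in\Delta(K)$. If $\langle x,A_j\rangle\ge v-\varepsilon$ for all $j\in H$, then some $u\in\Delta(K)$ satisfies $\|u-x\|\le\kappa\varepsilon$ and $\langle u,A_j\rangle\ge v$ for all $j\in H$.*

*Proof.* For empty $H$, take $u=x$. There are finitely many submatrices of $A$, so we can choose $\varepsilon_0$ such that none has its value in $[v-\varepsilon_0,v)$. The submatrix on $K\times H$ has value at least $v-\varepsilon$, hence at least $v$. The linear system defining $u$ is therefore feasible. Apply Hoffman's bound (Appendix A.2), and let $\kappa$ cover the finitely many pairs $(K,H)$. □

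Put $\varepsilon=\sqrt{G/q}\;T^{-1/4}$. If $\varepsilon>\tau/(2\kappa)$, then $T^{1/4}<2\kappa G/\sqrt q$. The square-root bound then gives $R_T\le O(\ell+G^2LT^{1/4}/\sqrt q)$, which suffices. So assume $\varepsilon\le\tau/(2\kappa)$. For large $T$ this also gives $\varepsilon\le\varepsilon_0$.

Let $s_j$ be the assumed signature of column $j$. Consider a phase of $K$ with center $x$. Let $n_j$ be the value of $\max\{1,N_{Ks_j}\}$ when the phase opens. Only column $j$ emits $s_j$, so (8) gives, on $\mathcal G$,
$$\langle x,A_j\rangle\ge v-2b/\sqrt{n_j}\qquad\text{for all }j.\tag{13}$$
This is trivially true if $s_j$ has not appeared. Let $H=\{j:n_j\ge4b^2/\varepsilon^2\}$.

If (13) holds, let $u$ be the point nearest to $x$ among those allowed by Lemma 2. Otherwise set $u=x$. In both cases $u$ is determined when the phase opens, and $u\in P_K$ because $\kappa\varepsilon\le\tau/2$. For $j\notin H$ we have $\varepsilon<2b/\sqrt{n_j}$. Therefore, on $\mathcal G$, each round of the phase satisfies
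$$v-\langle u,A_{J_t}\rangle\le O(b)\,c_t,\qquad\text{where } c_t=\mathbf 1\{J_t\notin H\}/\sqrt{n_{J_t}}.$$

We next bound the sum of $c_t$ over all rounds not played by the scout. The $\nu$th occurrence of $s_j$ in the records of $K$ falls in a phase with $n_j\ge\nu/2$. On that round $c_t\le\sqrt{2/\nu}$, and $c_t=0$ if $\nu\ge8b^2/\varepsilon^2$. These occurrences therefore contribute at most $8b/\varepsilon$ for each pair $(K,j)$. Since $c_t$ is determined by $(\mathcal F_{t-1},J_t)$,
$$q\,\mathbb E\sum_tc_t\le\mathbb E\sum_tc_t\mathbf 1\{S_t=s_{J_t}\}\le O(b/\varepsilon).\tag{14}$$

Write $u_t$ for the comparator of the phase containing round $t$. By (3), summing over the same rounds,
$$\mathbb E\sum_t(v-r_t)=\mathbb E\sum_t\big(v-\langle u_t,A_{J_t}\rangle\big)+\mathbb E\sum_t\langle u_t-p_t,g_t\rangle .$$
The first term is at most $O(b^2/(q\varepsilon))$ by (14). The second is at most $O(GL+GL\varepsilon\sqrt T)$ by (6), since each comparator lies within $\kappa\varepsilon$ of its center. Adding (12),
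$$R_T\le O\Big(\ell+\frac{G^2L}{q\varepsilon}+GL\varepsilon\sqrt T\Big)=O\big(L^2+G^{3/2}L\,T^{1/4}/\sqrt q\big).$$
This proves part 2.

**The bound at a unique equilibrium.** Assume the hypotheses of part 3, and let $J_*$ be the support of $y^*$. Strict complementarity (Appendix A.2) gives
$$(Ay^*)_i<v\quad(i\notin K_*),\qquad\langle x^*,A_j\rangle>v\quad(j\notin J_*).\tag{15}$$

**Lemma 3 (Identification).** *There are $c_0,C_0>0$ such that, for all $x\in\Delta_m$, $y\in\Delta_n$, and $\varepsilon\ge0$:*

*(a) $\max_{i\in K_*}(Ay)_i\ge v+c_0\|y-y^*\|$.*

*(b) If $\sum_jy_jM_{js}(\langle x,A_j\rangle-v)\ge-\varepsilon$ for all $s$, then $\|x-x^*\|\le C_0(\varepsilon+\|y-y^*\|)$.*

*Proof.* (a) Suppose $(Ay)_i\le v$ on $K_*$. By (15), a small step from $y^*$ toward $y$ remains a minimax strategy, so $y=y^*$. Apply Hoffman's bound to this system, and note that $\max_{i\in K_*}(Ay)_i\ge\langle x^*,Ay\rangle\ge v$ for every $y$.

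(b) Replacing $y$ by $y^*$ changes each sum by $O(\|y-y^*\|)$. By Hoffman's bound, it is enough to show that $x^*$ is the only solution when $y=y^*$ and $\varepsilon=0$. It is a solution. For any solution $x$, the $k$ nonnegative sums add up to $\langle x,Ay^*\rangle-v\le0$. Thus all of them vanish, and $x\in\Delta(K_*)$ by (15). Linear independence now gives $\langle x,A_j\rangle=v$ on $J_*$. By (15), a small step from $x^*$ toward $x$ remains maximin, so $x=x^*$. □

Work on $\mathcal G$. Combining (7), (8), and Lemma 3(b) gives, for $t_a\ge1$,
$$U_a(x)\ge v\ \Longrightarrow\ \|x-x^*\|=O\big(b/\sqrt{t_a}+\|\bar y_a-y^*\|\big).\tag{16}$$

*Incorrect supports.* We claim that a candidate $K\ne K_*$ is selected only when $V_K>v+\tau^2$. Suppose otherwise. Then $V_0\le V_K\le\min\{1,v+\tau^2\}$, which forces $t_0\ge\ell/2$ and $Y_0/t_0\le v+\tau^2$. In particular, $b/\sqrt{t_0}=O(\tau^2)$.

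Apply (6) and (9) to the scout with the comparators $(1-m\tau^2)e_i+\tau^2\mathbf 1\in P_0$. This gives $(A\bar y_0)_i\le v+O(\tau^2)$ for all $i$, so $\|\bar y_0-y^*\|=O(\tau^2)$ by Lemma 3(a). The maximizer $x\in X_K$ in (5) has $U_0(x)\ge V_K\ge v$. By (16), $\|x-x^*\|=O(\tau^2)$. But $x\in X_K$ and $x^*\in X_{K_*}$ differ by at least $\tau$ in some coordinate. This is a contradiction for large $T$.

By the claim and (11), the final deficit of $K$ is at most
$$2+\max_{t\ge0}\big\{O(GL\sqrt t)-\tau^2t\big\}=O(G^3L^2).\tag{17}$$

*The correct support.* Drop the subscript $K_*$ from the records, and write $N=t_{K_*}$ and $\delta=\|\bar y-y^*\|$. Summing over this candidate's rounds so far, define
$$Z=\sum_t\big(v-\langle x^*,A_{J_t}\rangle+\langle x^*-p_t,g_t\rangle\big)=vN-Y+\langle x^*,W\rangle-N\langle x^*,A\bar y\rangle .$$
By (3), the final value of $Z$ has the same expectation as the candidate's final deficit.

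Take $u=(x^*+e_i)/2\in P_{K_*}$, where $i$ maximizes $(A\bar y)_i$ over $K_*$. Lemma 3(a) gives $\langle u,A\bar y\rangle\ge v+c_0\delta/2$. By (9) and (10), there is a constant $C_1$ such that, at all times,
$$Z\le C_1GL\sqrt N-c_0N\delta/2.\tag{18}$$

A phase that opens after $N$ rounds of this candidate has length at most $N+k$, because each positive signal count at most doubles. Let $x$ be its center. Since $\langle x^*,A_j\rangle\ge v$, (6) shows that the phase increases $Z$ by at most
$$5G\big(1+\|x-x^*\|\sqrt{(N+k)L}\big).\tag{19}$$
For $N\ge1$, this is at most $C_2GL\sqrt N$ for a constant $C_2$.

Call the phase *prepaid* if, when it opens, $N\ge1$ and $c_0N\delta/2\ge(C_1+C_2)GL\sqrt N$. By (18), $Z\le0$ at the end of a prepaid phase. In any other phase with $N\ge1$ we have $\delta=O(GL/\sqrt N)$, and (16) gives $\|x-x^*\|=O(GL/\sqrt N)$. Then (19) is $O(G^2L^{3/2})$. The same bound on (19) holds for $N=0$.

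Sum over the phases after the last prepaid one, or over all phases if none is prepaid. There are $O(L)$ of them, so the final $Z$ is at most $O(G^2L^{5/2})=O(L^3)$. Adding (12) and (17) proves part 3 and completes the proof of Theorem 1. □

## 5 THE EFFICIENT POLICY

The base policy enumerates supports. When the signals are action labels, linear programming can find a suitable support. The revelation probabilities may then also depend on the learner's action and on the past.

In this section, $J_t$ is revealed with probability $q_t(I_t,J_t)\ge q>0$. The opponent chooses the function $q_t$ using $\mathcal F_{t-1}$. The revelation indicator $B_t$ and the reward are independent given $(\mathcal F_{t-1},J_t,I_t)$.

**Theorem 3 (Opponent-controlled revelation).** *In this model, a policy $\pi^+$ given only $m,n,T$ has Nash regret at most $C(A)\,q^{-1}T^{1/4}\log^2T$. It solves $O(m^3nT^{1/4}\log T)$ linear programs with $m$ variables and $O(m+n)$ constraints. Its remaining work takes polynomially many arithmetic operations.*

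**Choosing a center.** Put $\varepsilon=T^{-1/4}$. Let $N_{ij}$ count the revealed plays of entry $(i,j)$, and let $\widehat A_{ij}$ be their mean reward. A phase ends whenever some $N_{ij}$ reaches a power of two. At the start of a phase, freeze
$$n_{ij}=\max\{1,N_{ij}\},\qquad U_{ij}=\min\{1,\widehat A_{ij}+3\sqrt{L/n_{ij}}\},$$
with $U_{ij}=1$ for unseen entries.

For each level $\omega\in\varepsilon\mathbb Z\cap[-2,1]$, let $F_\omega=\{x\in\Delta_m:\langle x,U_j\rangle\ge\omega\ \forall j\}$. Start with $K=[m]$, and repeat the following while $F_\omega\cap\Delta(K)$ is nonempty:

1. For each $i\in K$, maximize $x_i$ over $F_\omega\cap\Delta(K)$.
2. Add the average of these maximizers to a list.
3. Delete from $K$ a row whose maximum was smallest.

Let $\sigma(x)$ denote the smallest positive coordinate of $x$. The center is the listed strategy, over all levels, that maximizes
$$\min_j\langle x,U_j\rangle+\varepsilon\log\sigma(x).$$
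The penalty ensures that a center with a very small coordinate has enough slack to need no repair.

**Playing a phase.** Run exponential weights $z_t$ from the prior $x$, with rate $T^{-3/4}$ and loss estimates $\widehat\ell_t=(1-r_t)e_{I_t}/p_t(I_t)$. Play $p_t=(x+z_t)/2$.

*Proof of Theorem 3.* There are $O(mn\log T)$ phases, each solving $O(m^2/\varepsilon)$ programs. This gives the computational claim. Outside an event of probability $O(T^{-3})$, every phase satisfies
$$0\le U_{ij}-A_{ij}\le6\sqrt{L/n_{ij}}\qquad\text{for all }i,j.\tag{20}$$

Consider a phase in which (20) holds. The level $\omega\in(v-\varepsilon,v]$ has $x^*\in F_\omega$. At the step that first deletes a row of $K_*$, all the computed maxima are at least $\sigma(x^*)$. The average listed at that step therefore has smallest positive coordinate at least $\sigma_0=\sigma(x^*)/m$. Comparing the center $x$ with this average gives
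$$\langle x,A_j\rangle\ge v-\varepsilon-\beta_j+\varepsilon\log\frac{\sigma_0}{\sigma(x)},\qquad\text{where }\beta_j=6\sum_ix_i\sqrt{L/n_{ij}}.\tag{21}$$

Let $H=\{j:\beta_j\le\varepsilon\}$. If $\sigma(x)\le e^{-2}\sigma_0$, then (21) shows that $u=x$ earns at least $v$ on $H$. Otherwise, $x$ earns at least $v-O(\varepsilon)$ on $H$. For large $T$, Lemma 2 then gives a strategy $u$ within the support of $x$ that earns at least $v$ on $H$, with $\|u-x\|=O(\varepsilon)$. Here $\sigma(x)$ is bounded below, so $2u-x$ is also a distribution for large $T$. In both cases, using $\beta_j>\varepsilon$ outside $H$,
$$v-\langle u,A_j\rangle\le O(\beta_j^2/\varepsilon)\quad\forall j,\qquad \mathrm{KL}(2u-x\,\|\,x)\le\frac{4\|u-x\|^2}{\sigma(x)}=O(\varepsilon^2).\tag{22}$$
If (20) fails, take $u=x$. Write $u_t$ for the comparator in round $t$.

Jensen's inequality and $p_t\ge x/2$ give $\beta_j^2\le72L\sum_ip_t(i)/n_{ij}$. The $\nu$th revealed play of an entry has $n_{ij}\ge\nu/2$. Hence
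$$q\,\mathbb E\sum_t\beta_{J_t}^2\le72L\;\mathbb E\sum_t\frac{B_t}{n_{I_tJ_t}}=O(L^2).$$
By (22), $\mathbb E\sum_t(v-\langle u_t,A_{J_t}\rangle)\le O(L^2/(q\varepsilon))$.

Within a phase, the standard inequality for exponential weights with nonnegative losses gives
$$\sum_t\langle z_t-(2u-x),\widehat\ell_t\rangle\le T^{3/4}\,\mathrm{KL}(2u-x\|x)+\tfrac12T^{-3/4}\sum_{t,i}z_t(i)\widehat\ell_t(i)^2 .$$
Each term on the left has conditional mean $2\langle u-p_t,A_{J_t}\rangle$. Since $p_t\ge z_t/2$, the conditional mean of $\sum_iz_t(i)\widehat\ell_t(i)^2$ is at most $8m$. Summing over phases gives $\mathbb E\sum_t\langle u_t-p_t,A_{J_t}\rangle\le O(LT^{1/4})$. The two bounds add up to the claimed regret. □

## 6 CONCLUSION

Beating $\sqrt T$ on every game requires that each opponent action sometimes be identified with certainty. That alone gives exponent $1/4$. Reaching exponent $0$ through intermittent observations also requires knowledge of how the observations are selected. On games with a unique equilibrium, a rank condition replaces both requirements.

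These are fixed-instance results, and we claim no bound for our policies that is uniform over games. The constants for $\pi^0$ can be very large, because its analysis begins only once $(\log T)^{-1/8}$ falls below quantities determined by the instance. We have not optimized the logarithms, and the $T^{1/4}$ lower bound does not cover $n=2$. It remains open to classify signals that depend arbitrarily on both actions and on the reward.

## A CONTEXT AND SUPPORTING RESULTS

### A.1 Related methods

Optimistic play in unknown matrix games is due to O'Donoghue et al. (2021). From Anonymous (2026) we take the design with an optimistic leader and paused internal learners, and the conversion from revealed rounds to all rounds used in (14). Local adjustment of an estimated equilibrium comes from Maiti et al. (2025) and Zhang (2026), who drive the adjustment with observed columns. Zhang also uses a slowly vanishing support threshold. Charging learning costs to the opponent's departures from equilibrium, as in (18), follows Ito et al. (2026). Müller et al. (2025) combine minimax play with regret minimization around a safe strategy.

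Signatures play a role similar to anchor words in topic models (Arora et al., 2012). Theorem 2 is modeled on the classification of partial monitoring (Bartók et al., 2014), which concerns known losses and worst-case external regret. Our lower bounds use an informed opponent that tracks the learner's posterior, a classical device in games with incomplete information (Aumann & Maschler, 1995). In that literature, Sandomirskiy (2015) separates bounded from $\sqrt T$ growth when actions are observed and payoffs are hidden.

### A.2 Cited results and proof of Lemma 1

We use four earlier results.

- **Error bound** (Hoffman, 1952). For a fixed feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times that point's largest violation.
- **Unique equilibria** (Bohnenblust et al., 1950). A unique equilibrium satisfies (15). The matrices with a unique equilibrium form an open dense set.
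- **Observed actions** (Zhang, 2026, Theorem 1). If every $J_t$ is observed, a policy given only $m,n$ has Nash regret at most $C(A)\log^2(eT)$. This holds for every $A$ and $T$, every adaptive opponent, and every reward process in (1).
- **Coin betting** (Orabona & Pál, 2016). If $\|z_t\|\le1$ for all $t$, the iterates $h_t=t^{-1}\big(1+\sum_{s<t}\langle z_s,h_s\rangle\big)\sum_{s<t}z_s$ satisfy, for all $h$ and $N$,
$$\sum_{t\le N}\langle z_t,h-h_t\rangle\le1+\|h\|\sqrt{N\log(1+24N^2\|h\|^2)}.$$

*Proof of Lemma 1.* We use the constraint reduction of Cutkosky & Orabona (2018). Let $p_t$ be the projection of $x+h_t$ onto $P$. Let $d_t$ be the unit vector in the direction of $x+h_t-p_t$, or zero if this difference vanishes. Feed $z_t=(g_t-\|g_t\|d_t)/(2G)$ to the coin-betting rule.

For $u\in P$, the projection property gives $\langle d_t,x+h_t-u\rangle\ge\|x+h_t-p_t\|$. Therefore
$$\langle g_t,u-p_t\rangle\le\langle g_t,u-x-h_t\rangle+\|g_t\|\,\|x+h_t-p_t\|\le2G\langle z_t,u-x-h_t\rangle .$$
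Sum over $t$ with $h=u-x$. Then use $\|h\|^2\le2$ and $\log(1+48T^2)\le6L$. □

### A.3 Proof of Theorem 2

Theorem 1 gives $\gamma(\mathcal M)\le1/2$ for every $\mathcal M$. If some channel in $\mathcal M$ has a column without a signature, Proposition 1(b) gives equality. Otherwise Theorem 1 gives $\gamma(\mathcal M)\le1/4$. This proves the last assertion of the theorem and both cases with exponent $1/2$.

For a pattern with a shared signal, Proposition 1(a) gives $\gamma\ge1/4$. For a pattern without one, each signal identifies its column, and Zhang's theorem gives $\gamma=0$.

It remains to treat a known channel with signatures $s_j$. Put $q=\min_jM_{js_j}$. When $S_t=s_j$, mark the round with probability $q/M_{js_j}$, and mark no other rounds. The mark $B_t$ is Bernoulli$(q)$, independently of $(\mathcal F_{t-1},J_t,I_t,r_t)$. The column of a marked round is known.

Always play the current distribution of Zhang's policy, and update that policy only on marked rounds. By independence, $B_t$ may be exposed at the start of its round. The marked rounds therefore form a valid interaction with a randomized adaptive opponent. Extend this interaction to $T$ rounds by letting the opponent play a minimax strategy, which adds nonnegative expected regret. Then
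$$q\,\mathbb E\sum_t(v-r_t)=\mathbb E\sum_tB_t(v-r_t)\le C(A)\log^2(eT).$$
Thus $\gamma=0$. The same argument covers revelation with one unknown common probability, by marking every revealed round. □

## B LOWER BOUNDS

All rewards in this appendix take values in $\{-1,+1\}$. When row $i$ meets a column drawn from $y$, the observation $(r,S)$ has law
$$P(\pm1,s)=\tfrac12(\phi_s\pm\psi_s),\qquad \phi_s=\sum_jy_jM_{js},\qquad\psi_s=\sum_jy_jM_{js}A_{ij}.$$
Consider two such laws $P^0$ and $P^1$. If the entries of $A^0$ have magnitude at most $\alpha<1$, then $P^0(\pm1,s)\ge(1-\alpha)\phi^0_s/2$. Since relative entropy is at most $\chi^2$-divergence,
$$\mathrm{KL}(P^1\|P^0)\le\frac1{1-\alpha}\sum_s\frac{(\phi_s^1-\phi_s^0)^2+(\psi_s^1-\psi_s^0)^2}{\phi_s^0},\tag{B.1}$$
with $0/0=0$.

### B.1 An opponent that tracks the posterior

**Lemma B.1.** *For $\theta\in\{0,1\}$, let $(A^\theta,M^\theta)$ be an instance with value $v^\theta$, and let $y^\theta(\mu)\in\Delta_n$ be continuous in $\mu\in[0,1]$. Let $P^\theta_{i,\mu}$ be the observation law of row $i$ against $y^\theta(\mu)$. Suppose that, for some $\rho>0$ and all $i,\mu$,*
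$$\mathbb E_{\theta\sim\mathrm{Bernoulli}(\mu)}\big[v^\theta-(A^\theta y^\theta(\mu))_i\big]\ge\rho\,\mu(1-\mu),\qquad\mathrm{KL}(P^1_{i,\mu}\|P^0_{i,\mu})\le1/T .$$
*Then every policy has regret at least $\rho T/16$ on one of the two instances.*

*Proof.* Draw $\theta$ uniformly. Set $\mu_1=1/2$, and update $\mu_t$ by Bayes' rule with the likelihoods $P^\theta_{I_t,\mu_t}(r_t,S_t)$. In instance $\theta$, the opponent draws $J_t\sim y^\theta(\mu_t)$. Given the learner's history, its row is independent of $\theta$. Hence $\mu_t$ is the learner's posterior, and the average regret is at least $\rho\sum_t\mathbb E[\mu_t(1-\mu_t)]$.

Let $f_0,f_1$ be the laws of the learner's history before round $t$. The chain rule gives $\mathrm{KL}(f_1\|f_0)\le1$. Summing over histories and using Pinsker's inequality,
$$\mathbb E[\mu_t(1-\mu_t)]=\sum\frac{f_0f_1}{2(f_0+f_1)}\ge\frac14\sum\min\{f_0,f_1\}\ge\frac{1-2^{-1/2}}4\ge\frac1{16}.\qquad\square$$

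### B.2 Proof of Proposition 1(a)

**The instances.** Number the columns so that columns 1 and 2 share a signal $s_0$. Let $M^0=M$. Obtain $M^1=M'$ by replacing $M_2$ with
$$M_2^1=\frac{M_2+we_{s_0}}{1+w}.$$
This preserves the pattern and changes each entry by at most $w$.

For $\xi\in[0,1]$, define $A(\xi)$ by
$$A_{i2}=-A_{i3}=\tfrac12\big(\mathbf 1\{i=1\}-\xi\big),\qquad A_{ij}=0\quad(j\ne2,3).$$
Its value is zero, and a strategy is maximin exactly when $x_1=\xi$.

Let $\zeta=\min\{M_{1s}:s\in\Sigma_1\cap(\Sigma_2\cup\Sigma_3)\}>0$. Let $\bar q>0$ be an upper bound on the mass that each of $M_2$ and $M_3$ places outside $\Sigma_1$. Set
$$\lambda=\tfrac14\sqrt{\zeta/T},\qquad\eta=\bar q^{-1/2}T^{-1/4},$$
and take $T$ large enough that $\lambda\le1/8$ and $\eta\le1/4$. For $\xi\le1-\eta$, instance $\theta$ is $(A(\xi+\theta\eta),M^\theta)$. The opponent uses
$$y_2^\theta=\lambda(1+\theta w),\qquad y_3=\lambda(1+\mu w),\qquad y_1^\theta=1-y_2^\theta-y_3\ge1/2 .$$

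**The loss.** Row $i$ earns $\tfrac12\lambda w(\theta-\mu)(\mathbf 1\{i=1\}-\xi-\theta\eta)$. Under $\theta\sim\mathrm{Bernoulli}(\mu)$, its mean is $-\tfrac12\lambda w\eta\,\mu(1-\mu)$, whatever the row. We may therefore take $\rho=\lambda w\eta/2$.

**The information.** Since $y_2^1M_2^1=\lambda M_2+\lambda we_{s_0}$, the extra plays of column 2 appear only through the shared signal. Precisely,
$$\phi^1-\phi^0=\lambda w(e_{s_0}-M_1),\qquad\psi^1-\psi^0=\lambda wA^1_{i2}e_{s_0}+\tfrac\eta2(y_3M_3-\lambda M_2).$$

On $\Sigma_1$ we have $\phi_s^0\ge M_{1s}/2$. The first difference satisfies
$$\sum_{s\in\Sigma_1}(\phi^1_s-\phi_s^0)^2/M_{1s}=\lambda^2w^2(1/M_{1s_0}-1)\le\lambda^2/\zeta .$$
The second difference is supported on $\Sigma_2\cup\Sigma_3$ and has $\ell_1$-norm at most $\lambda$, so its corresponding sum is also at most $\lambda^2/\zeta$.

Outside $\Sigma_1$ we have $\phi_s^1=\phi^0_s$ and $|\psi_s^1-\psi^0_s|\le\eta\phi_s^0/2$. These signals have total mass at most $3\lambda\bar q$. Thus (B.1) with $\alpha=1/2$ gives
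$$\mathrm{KL}(P^1_{i,\mu}\|P^0_{i,\mu})\le8\lambda^2/\zeta+\tfrac32\lambda\bar q\eta^2\le1/T .$$
By Lemma B.1, one of the two instances has regret at least $cT^{1/4}$, where
$$c=\frac{w\sqrt\zeta}{128\sqrt{\bar q}}.$$

**Passing to a fixed game.** Let $E_T$ be the set of $\xi$ for which the worst-case regret on $A(\xi)$, with binary rewards, is at least $cT^{1/4}$ under $M$ or $M'$. Regret against a fixed opponent is continuous in $\xi$. Its supremum is therefore lower semicontinuous, and $E_T$ is measurable.

We have shown that $\xi$ or $\xi+\eta$ lies in $E_T$, for every $\xi\le1-\eta$. Hence $|E_T\cap D|\ge(|D|-\eta)/2$ for every interval $D\subseteq[0,1]$. Since $\eta\to0$, the reverse Fatou lemma shows that $\limsup_TE_T$ occupies at least half of every interval. By the Lebesgue density theorem, it has full measure.

For revelation with a common probability $q\le1/2$, take $s_0$ to be the blank. Then $\zeta=1-q\ge1/2$ and $\bar q=q$, so $c\ge w/(200\sqrt q)$. □

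### B.3 Proof of Proposition 1(b)

We use the tied games of Ito et al. (2026, Remark 3) and Anonymous (2026, Proposition 1). Suppose column 1 has no signature. Let $A^\theta_{i1}=-\tfrac12\mathbf 1\{i\ne1+\theta\}$, and let all other entries be zero. Both games have value zero and a pure saddle.

In both games, the opponent puts mass $\lambda\le1/2$ on column 1 and spreads the rest uniformly over the other columns. The posterior mean loss of every row is at least $\tfrac\lambda2\min\{\mu,1-\mu\}$, so we may take $\rho=\lambda/2$.

Each $s\in\Sigma_1$ is also emitted by another column. Hence $\phi_s\ge\zeta$ on $\Sigma_1$, for some $\zeta>0$ depending only on $M$. Moreover, $\phi^1=\phi^0$ and $|\psi^1_s-\psi_s^0|\le\lambda M_{1s}/2$. By (B.1), the divergence is at most $\lambda^2/(2\zeta)$. Take $\lambda=\sqrt{\zeta/T}$. For every large $T$, Lemma B.1 gives regret at least $\sqrt{\zeta T}/32$ on one of the games. One of the two does so for infinitely many $T$. □

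### B.4 Proof of Proposition 1(c)

Choose $f\ne0$ supported on $J_*$ with $\sum_jf_jM_j=0$. Summing over signals gives $\sum_jf_j=0$. Put $h_j=f_j/y_j^*$ on $J_*$ and $h_j=0$ elsewhere. Then $\langle h,y^*\rangle=0$ and $\langle h,f\rangle>0$. Define
$$A(\xi)=A+\xi\mathbf 1h^\top .$$

We first find a vector $d$ supported on $K_*$, with $\sum_id_i=0$ and $\langle d,A_j\rangle=-h_j$ on $J_*$. If none exists, linear duality gives a vector $z$ supported on $J_*$ such that $Az$ is constant on $K_*$ and $\langle h,z\rangle\ne0$. Subtracting a multiple of $y^*$, we may assume $\sum_jz_j=0$. The constant then equals $\langle x^*,Az\rangle=v\sum_jz_j=0$. By (15), $y^*+\epsilon z$ is a minimax strategy for small $\epsilon$, which contradicts uniqueness.

For small $|\xi|$, it follows from (15) that $(x^*+\xi d,y^*)$ is an equilibrium of $A(\xi)$, with value $v$ and the same supports. It is unique because uniqueness is an open condition. Fix two such values $\xi_0<\xi_1$, small enough that both games have entries in $(-1,1)$ and lie in the given neighborhood.

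Use the channel $M$ in both instances, and let $y^\theta(\mu)=y^*-\lambda(\theta-\mu)f$. For small $\lambda$ this is a distribution, and
$$(A(\xi_\theta)y^\theta)_i=(Ay^*)_i-\lambda(\theta-\mu)\big[(Af)_i+\xi_\theta\langle h,f\rangle\big].$$
Since $(Ay^*)_i\le v$, we may take $\rho=\lambda(\xi_1-\xi_0)\langle h,f\rangle$.

The identity $\sum_jf_jM_j=0$ gives $\phi^\theta=\sum_jy_j^*M_j$ for both $\theta$. It also cancels the term $\xi_\theta\sum_jy_j^*M_{js}h_j$ in $\psi_s^\theta$, so $|\psi_s^1-\psi^0_s|=O(\lambda\phi_s^0)$. By (B.1), the divergence is $O(\lambda^2)$. Take $\lambda$ to be a small multiple of $T^{-1/2}$. For every large $T$, Lemma B.1 gives regret $\Omega(\sqrt T)$ on one of the two fixed games, and one of them does so for infinitely many $T$. □
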